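\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Completeness of maximally selected tests]{Every change point test is matched by a maximally selected two--sample test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximally selected two--sample tests are shown to form a complete class, up to absolute constants, for detecting a single change at an unknown time. Given any test, there is a maximum of two--sample tests whose size is at most $5.36$ times as large, and whose type II error is at most twice as large under every alternative. This holds at every sample size, for independent observations with arbitrary distributions, and in regression and autoregressive models. A Hardy inequality limits how any test can share its power between the middle and the ends of the sample. In the Gaussian location model, every test is matched by a weighted CUSUM test of the same level, up to a loss in power inversely proportional to the standardized size of the change, and this power is retained asymptotically under weakly dependent errors. The monotone detection boundaries attainable near the ends of a Gaussian sample are exactly the upper class functions of the Kolmogorov--Erd\H{o}s test, shifted by a constant.
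\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

This paper concerns the power that can be achieved when testing for a single change that may lie anywhere in a sample of size $T$, including close to its ends. The usual procedure compares the first $t$ observations with the last $T-t$, for every $t$, and rejects if one of the comparisons is significant. The critical values attached to the different $t$ determine where the test is sensitive. Two questions come before any particular choice of them. Is anything lost by using a test of this form? Which combinations of power against early, central and late changes can be reached by any test at all?

Most earlier work studies specific statistics. Weighted cumulative sum (CUSUM) statistics are treated in Cs\"org\H{o} and Horv\'ath (1997), and the trimmed likelihood ratio in Andrews (1993). Horv\'ath, Miller and Rice (2020) introduced the heavily weighted R\'enyi statistic, and showed that it detects changes near the ends that the CUSUM statistic misses. Their comparison of the two is the starting point of this paper. Optimality theory does not single out maxima. Weighted average power is maximized by averaging over $t$ (Chernoff and Zacks (1964), Andrews and Ploberger (1994)), although the maximal likelihood ratio is admissible (Andrews and Ploberger (1995)). Minimax rates have been found one model at a time; see Gao et al.\ (2020) and Liu et al.\ (2021). The closest work is Verzelen et al.\ (2023). For a Gaussian mean they found the threshold $(2\log\log T)^{1/2}$ with its sharp leading constant, and a smaller threshold away from the ends. Walther and Perry (2022) point out, for scan statistics, that results of this precision cannot separate calibrations that behave very differently in practice.

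We compare here entire power functions, at a fixed sample size. Theorem \ref{th-main} answers the first question: any test can be replaced by a maximum of two--sample tests, and both error probabilities then grow by at most absolute factors. It requires no moment or smoothness conditions, and the dimension of the data is arbitrary. Theorems \ref{th-hardy}--\ref{th-series} address the second question. They show that every test behaves as if it divided its level among the scales $1,2,4,\ldots$ of the distance from the ends. In particular, no test escapes the choice of a scale that the R\'enyi statistic makes through its trimming parameter. For the Gaussian location model we obtain a sharper answer to both questions. Weighted CUSUM tests are nearly complete without any increase in level (Theorem \ref{th-cusum}), and a classical integral test decides which detection boundaries are attainable (Theorem \ref{th-kolm}).

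To our knowledge these statements are new, but the tools are classical. Using Doob's inequality twice goes back to Rota (1962) and Cairoli (1970). Janssen (2000) used Bessel's inequality to show that a goodness--of--fit test has appreciable local power in only finitely many directions. Iterated logarithms appear as the price of an unknown scale in Farrell (1964) and Spokoiny (1996), and geometric grids of locations are used in Liu et al.\ (2021). Hore and Ramdas (2026) condition on the two unordered segments, as we do in Section \ref{sec-np}, in order to localize a change.

Section \ref{sec-main} contains the complete class theorem, and its assumptions are verified for several models in Section \ref{sec-ext}. Power at different locations is compared in Section \ref{sec-comp}. Section \ref{sec-loc} treats the location model, first with normal and then with dependent errors. The theorems are proved in Appendix \ref{sec-proofs}.

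\section{Maximally selected two--sample tests, and their completeness}\label{sec-main}

We observe $X_1,\ldots,X_T$, $T\geq 2$. Let $\mathcal P_0$ be the set of possible laws of the sample under the null hypothesis $H_0$ of no change. Let $\mathcal P_t$, $1\leq t<T$, be the set of laws with a change after observation $t$. A test is a measurable function of the sample with values in $[0,1]$.

The guiding example is the location model
\begin{equation}\label{model}
X_t=\mu+\Delta\one\{t>t^*\}+e_t,\qquad 1\leq t\leq T,
\end{equation}
with the standardized CUSUM process
\begin{equation}\label{zdef}
Z_t=w_t^{-1/2}\left(\frac1{T-t}\sum_{s=t+1}^TX_s-\frac1t\sum_{s=1}^tX_s\right),\qquad w_t=\frac1t+\frac1{T-t}.
\end{equation}
A \emph{weighted CUSUM test} rejects if $|Z_t|>b_t$ for some $t$, where $b_t\in[0,\infty]$ are constants, called the boundary. The choice $b_t=c(Tw_t)^{1/2}$ gives the ordinary CUSUM test, and constant $b_t$ gives the Darling--Erd\H{o}s test. The R\'enyi test with trimming parameter $t_T$ has $b_t=c(t_Tw_t)^{-1/2}$ for $t_T\leq t\leq T-t_T$, and $b_t=\infty$ otherwise.

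All of these are \emph{invariant}, meaning that they depend only on the residuals $X_t-\bar X_T$. Suppose that the $e_t$ are independent and standard normal. The likelihood ratio of the residuals is then $\exp(rZ_{t^*}-r^2/2)$, where $r=w_{t^*}^{-1/2}\Delta$ is the standardized size of the change. Under $H_0$,
\begin{equation}\label{cov}
EZ_sZ_t=e^{-|u_s-u_t|/2},\qquad u_t=\log\frac{t}{T-t}.
\end{equation}
Thus, once the data are reduced to the residuals, $Z_t$ is sufficient for a change at $t$, and $Z_1,\ldots,Z_{T-1}$ is a Markov chain. Only these two properties are needed. In a general model we let $Z_1,\ldots,Z_{T-1}$ be any statistics that have them.

\begin{assumption}\label{as-suff}
For each $t$, the statistic $Z_t$ is sufficient for $\mathcal P_0\cup\mathcal P_t$.
\end{assumption}

\begin{assumption}\label{as-markov}
Under each $P\in\mathcal P_0$, the sequence $Z_1,\ldots,Z_{T-1}$ is a Markov chain, not necessarily homogeneous.
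\end{assumption}

A test of the form $\psi_t(Z_t)$ is called a \emph{two--sample test} at $t$, and $\max_t\psi_t(Z_t)$ is a \emph{maximally selected two--sample test}. Given an arbitrary test $\varphi$, let
\begin{equation}\label{gdef}
g_t=E(\varphi\mid Z_t).
\end{equation}
By Assumption \ref{as-suff} we may take one version, with values in $[0,1]$, that is valid for all laws in $\mathcal P_0\cup\mathcal P_t$. For $0<\lambda<1$, let $K(\lambda)$ be the solution $x>1$ of $(1+\log x)/x=\lambda$. In particular, $K(1/2)<5.36$.

\begin{theorem}\label{th-main}
Suppose that Assumptions \ref{as-suff} and \ref{as-markov} hold, and let $\varphi$ be any test.

(i) For $0<\lambda<1$, the nonrandomized test $\psi=\max_t\one\{g_t>\lambda\}$ satisfies
\begin{align*}
E_P\psi&\leq K(\lambda)\,E_P\varphi&&\text{for all }P\in\mathcal P_0,\\
E_Q(1-\psi)&\leq\frac{1}{1-\lambda}\,E_Q(1-\varphi)&&\text{for all }Q\in\mathcal P_1\cup\ldots\cup\mathcal P_{T-1}.
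\end{align*}

(ii) The test $\max_tg_t$ is at least as powerful as $\varphi$ against every alternative. If $P\in\mathcal P_0$ and $E_P\varphi=\alpha>0$, then
\[
E_P\max_tg_t\leq\alpha\left(1+\log\frac1\alpha+\frac12\log^2\frac1\alpha\right).
\]
\end{theorem}

\begin{rem}
The Bonferroni inequality would give $(T-1)/\lambda$ in place of $K(\lambda)$. The content of the theorem is that maximizing over all locations costs only a constant. It follows that, for any set of alternatives, the minimax sum of error probabilities among maximally selected tests is at most $5.36$ times the unrestricted one. Hence, along any sequence of models satisfying the assumptions, these tests attain every threshold for consistent detection, together with its sharp constant. The theorem makes no claim about the cost of computing $g_t$.
\end{rem}

\begin{rem}
The two factors in (i) cannot both be replaced by one. Take $T=3$ in the normal location model. By the Neyman--Pearson lemma, $\one\{e^{Z_1}+e^{Z_2}>c\}$ is the almost surely unique invariant test of its level that maximizes the sum of the powers at $(t^*,r)=(1,1)$ and $(2,1)$. Its acceptance region is not a product set in $(Z_1,Z_2)$, so it is not maximally selected. We do not claim that $K(\lambda)$ is the best constant.
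\end{rem}

\section{Application to nonparametric, regression and time series models}\label{sec-ext}

Assumption \ref{as-markov} is checked in the same way in each of the models below. We write $Z_t$ in terms of a summary $A_t$ of the first segment and a summary $B_t$ of the second. Then $Z_1,\ldots,Z_t$ are functions of the first segment and $B_t$, while $Z_t,\ldots,Z_{T-1}$ are functions of $A_t$ and the second segment. It is therefore enough that the two segments be conditionally independent given $Z_t$.

\subsection{Arbitrary changes in distribution}\label{sec-np}
Let the $X_t$ take values in any Borel space. Let $\mathcal P_0$ consist of the exchangeable laws, and $\mathcal P_t$ of the laws that are invariant under permutations within each of the two segments. This includes independent observations whose law changes from any $F$ to any $G$. We take
\[
Z_t=(A_t,B_t)=\left(\sum_{s=1}^t\delta_{X_s},\ \sum_{s=t+1}^T\delta_{X_s}\right).
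\]
Under every law in $\mathcal P_0\cup\mathcal P_t$, the two segments are, given $Z_t$, independent uniform orderings of $A_t$ and $B_t$. So both assumptions hold, and $g_t$ is the average of $\varphi$ over the $t!(T-t)!$ permutations within the segments. Applied to pairs of responses and covariates, this also covers nonlinear regression and moment condition models with independent sampling.

\subsection{Regression with a fixed design}
Let $X_t={\bf x}_t^\top\beta_t+e_t$, with a design of full rank and independent normal errors of known variance. Put $A_t=\sum_{s\leq t}{\bf x}_sX_s$, $B_t=\sum_{s>t}{\bf x}_sX_s$ and $Z_t=(A_t,B_t)$. Assumption \ref{as-suff} follows from the factorization theorem. Two independent segments stay independent when we condition on a function of each, which gives Assumption \ref{as-markov}.

Here $Z_t$ is equivalent to the full sample least squares estimator together with $\sum_{s\leq t}{\bf x}_s\hat e_s$, the weighted residual process of Horv\'ath, Rice and Zhao (2023). If the variance is unknown or may change, we add the sum of the $X_s^2$ over each segment to its summary. Logistic and Poisson regression are covered by the same $A_t$ and $B_t$.

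\subsection{Autoregressions and Markov chains}
Let $Y_0,\ldots,Y_T$ be a Markov chain with $Y_0$ fixed. Suppose that the likelihood for a change at $t$ depends on the parameters only through a function of the parameters and of
\[
A_t=\sum_{s=1}^th(Y_{s-1},Y_s),\qquad B_t=\sum_{s=t+1}^Th(Y_{s-1},Y_s).
\]
The two segments are conditionally independent given $Y_t$, and hence also given $Z_t=(A_t,Y_t,B_t)$. So both assumptions hold. For a finite chain, $A_t$ and $B_t$ are transition counts. For a Gaussian autoregression of order $p$, we take $Y_t=(X_t,\ldots,X_{t-p+1})$ and let $h$ be the outer product of $(1,X_s,\ldots,X_{s-p})$ with itself.

\section{A comparison of the power at different locations}\label{sec-comp}

We now study how the two--sample tests $g_t$ constrain one another. We consider three settings. In each of them $E_0$ denotes expectation under a fixed null law.

\begin{itemize}
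\item[(E)] The model of Section \ref{sec-np}. Here $\bar g$ is the average of $\varphi$ over all $T!$ permutations, and $\omega_t=w_t$.
\item[(G)] Model \eqref{model} with independent standard normal errors in $\mathbb R^d$, for any $d$. Here $\varphi$ is invariant, $Z_t$ is given by \eqref{zdef}, $\bar g=E_0\varphi$, and $\omega_t=w_t$.
\item[(K)] Independent observations in a Borel space, with a known law $F$ before the change and an arbitrary common law after it. Here $Z_t=\sum_{s>t}\delta_{X_s}$, $\bar g=E_0\varphi$, and $\omega_t=1/(T-t)$.
\end{itemize}
In each setting, $\varphi$ has level $\alpha$ if and only if $\bar g\leq\alpha$.

\begin{theorem}\label{th-hardy}
In each of the settings (E), (G) and (K), for every square integrable statistic $\varphi$, we have
\begin{equation}\label{hardy}
\sum_{t=1}^{T-1}\omega_t\,E_0(g_t-\bar g)^2\leq4\,E_0(\varphi-\bar g)^2.
\end{equation}
\end{theorem}

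If $\varphi=\sum x_sX_s$ in (K), with $F$ standard normal, then \eqref{hardy} is Hardy's inequality, whose constant $4$ is optimal. For such a statistic in (G), the left side is the sum of squares of the differences of means that the R\'enyi statistic maximizes, computed from the $x_s$.

\begin{rem}\label{rem-scale}
In (G), let $\pi_\varphi(t,r)$ be the power of a level $\alpha$ test against a change of standardized size $r$ at $t$. By the Cauchy--Schwarz inequality,
\[
(\pi_\varphi(t,r)-\bar g)^2\leq e^{\|r\|^2}E_0(g_t-\bar g)^2.
\]
So the locations at which the power exceeds $\alpha+\eps$ for some $\|r\|\leq R$ have total weight at most $4\alpha e^{R^2}/\eps^2$, whatever $T$ and $d$ are. Each range $m\leq t<2m$ has weight at least $\log2$. In this sense every test has local power on a bounded number of scales, out of a number of order $\log T$. The CUSUM test selects distances of order $T$ from the ends, and the R\'enyi test selects distances of order $t_T$.
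\end{rem}

The next theorem applies to all alternatives, local or not.

\begin{theorem}\label{th-spend}
Let $0<\alpha,\eps\leq1/2$, and let $\varphi$ be a level $\alpha$ test in (E), (G) or (K). Then there are two--sample tests $\psi_t$ such that, under every null law,
\begin{equation}\label{spend}
\sum_{t=1}^{T-1}\omega_t\,E_0\psi_t\leq\frac{4\alpha}{\eps},
\end{equation}
and $E_Q\varphi\leq\alpha+(1-\alpha)E_Q\psi_t+\eps$ for all $t$ and all $Q\in\mathcal P_t$.
\end{theorem}

Since $\sum\omega_t\geq\log T$, for each null law some $\psi_t$ has size at most $4\alpha/(\eps\log T)$. Lower bounds against that null law for known locations, at levels of order $1/\log T$, thus become lower bounds for an unknown location. This explains the terms $\log\log T$ in minimax rates such as those of Liu et al.\ (2021), without any calculation of likelihood ratios across locations.

In (K) there is a converse, and we obtain a criterion for detecting end--of--sample changes in an arbitrary model. Let $\mathcal A_1\subset\mathcal A_2\subset\ldots$ be sets of laws, where $\mathcal A_m$ contains the post--change laws that we wish to detect from $m$ observations. For $0<\beta<1$ let
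\[
a_m(\beta)=\inf\left\{E_{F^m}\psi:\ E_{G^m}\psi\geq\beta\text{ for all }G\in\mathcal A_m\right\},
\]
where $\psi$ ranges over the tests based on $m$ independent, identically distributed observations. This quantity involves no change point.

\begin{theorem}\label{th-series}
Consider setting (K), and let $0<\alpha,\eps\leq1/2$.

(i) Suppose that a level $\alpha$ test has power at least $\alpha+(1-\alpha)\beta+\eps$ whenever the post--change law is in $\mathcal A_{T-t^*}$. Then
\[
\sum_{m=1}^{T-1}\frac{a_m(\beta)}m\leq\frac{4\alpha}\eps.
\]

(ii) Suppose that this sum is less than $\eps^2\alpha/2$. Then a level $\alpha$ test has power at least $\alpha+(1-\alpha)\beta-\eps$ whenever the post--change law is in $\mathcal A_m$ for some $m\leq(T-t^*)/(1+\eps)$.
\end{theorem}

If $\sum_{m\geq1}a_m(\beta)/m$ diverges, then the test in (i) does not exist for large $T$, even if finitely many initial $\mathcal A_m$ are replaced by the empty set. If the series converges, then after such a replacement (ii) applies for all $T$. Part (i) of course remains true when $F$ is unknown.

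\section{Weighted CUSUM tests in the location model}\label{sec-loc}

\subsection{Normal errors}
We return to \eqref{model} with scalar, independent, standard normal errors, and keep the notation $\pi_\varphi(t,r)$ of Remark \ref{rem-scale}. Let $\Phi$ be the standard normal distribution function and $\bPhi=1-\Phi$. In this model the two--sample tests can be taken to be ordinary $z$--tests, and the level need not be increased.

\begin{theorem}\label{th-cusum}
There is an absolute constant $C$ with the following property. For every $T$, every $0<\alpha\leq1/2$ and every invariant level $\alpha$ test $\varphi$, there is a weighted CUSUM test $\psi$ of size $\alpha$ such that
\begin{equation}\label{loss}
\pi_\psi(t,r)\geq\pi_\varphi(t,r)-\frac{C}{|r|+(\log(1/\alpha))^{1/2}}\qquad\text{for all }1\leq t<T,\ r\in\mathbb R.
\end{equation}
\end{theorem}

The order of the error cannot be improved in general. Let $z_\alpha=\bPhi^{-1}(\alpha)$, $T=2$, $\varphi=\one\{Z_1>z_\alpha\}$ and $r=z_\alpha$. A weighted CUSUM test of level $\alpha$ has $b_1\geq z_{\alpha/2}$, so as $\alpha\to0$ it loses at least a multiple of $z_{\alpha/2}-z_\alpha\sim(\log2)/z_\alpha$.

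At a fixed level, Remark \ref{rem-scale} shows that $|r|$ must be large on all but a few scales if the power is to be appreciable. On those scales \eqref{loss} is precise enough for an exact integral test.

\begin{theorem}\label{th-kolm}
Let $0<\alpha\leq1/2$, $\alpha<\beta<1$, and $z=\Phi^{-1}((\beta-\alpha)/(1-\alpha))$. Let $b(m)$ be positive and nondecreasing, with $b(m)\to\infty$. The following are equivalent.

(i) There is an $m_0$ such that, for every $T$, some level $\alpha$ test has power at least $\beta$ whenever $m=\min(t^*,T-t^*)\geq m_0$ and $|r|\geq b(m)+z$.

(ii) Statement (i) holds with weighted CUSUM tests.

(iii) $\displaystyle\sum_{m=1}^\infty\frac{b(m)}m\,e^{-b^2(m)/2}<\infty$.
\end{theorem}

Condition (iii) is the Kolmogorov--Erd\H{o}s test for $b$ to be an upper class function of the Wiener process. For example, a boundary with $b^2(m)=2\log\log m+c\log\log\log m$ for large $m$ is attainable if and only if $c>3$.

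\subsection{Dependent errors and the long run variance}
We finally show that the power in Theorem \ref{th-cusum} remains available without normality or independence.

\begin{assumption}\label{as-trim}
The integers $t_T$ satisfy $t_T\to\infty$ and $t_T\leq T/2$.
\end{assumption}

\begin{assumption}\label{as-appr}
There are $\sigma>0$, $0<\kappa<1/2$ and, for each $T$, independent standard normal variables $\xi_1,\ldots,\xi_T$ such that
\[
\max_{1\leq t\leq T}t^{-\kappa}\left(\left|\sum_{s=1}^t(e_s-\sigma\xi_s)\right|+\left|\sum_{s=T-t+1}^T(e_s-\sigma\xi_s)\right|\right)=O_P(1).
\]
\end{assumption}

This follows from Assumption 2.2 of Horv\'ath, Miller and Rice (2020), on taking the $\xi_s$ to be the increments of their two Wiener processes. That paper gives references to time series models in which it holds.

\begin{assumption}\label{as-var}
The estimator $\hat\sigma>0$ satisfies $(\sigma-\hat\sigma)_+=O_P(1/\log\log T)$ under $H_0$. Also, $(\hat\sigma-\sigma)_+=O_P(1/\log\log T)$ uniformly in $\mu$, $\Delta$ and $t_T\leq t^*\leq T-t_T$.
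\end{assumption}

Suppose that $\hat\sigma_{T,t}$ is computed after centering the two segments separately at $t$, as in Section 5.1 of that paper. Then $\hat\sigma_{T,t^*}$ does not depend on $\mu$ or $\Delta$. So the minimum of $\hat\sigma_{T,t}$ over $t_T\leq t\leq T-t_T$ satisfies Assumption \ref{as-var}, provided that these estimators converge uniformly at the stated rate under $H_0$.

\begin{theorem}\label{th-dep}
Let $0<\alpha\leq1/2$, and let $\varphi_T$ be any invariant tests that have level $\alpha$ under independent standard normal errors. There are constants $b_{T,t}$, depending only on $\varphi_T$, $\alpha$ and $t_T$, with the following property. If Assumptions \ref{as-trim}--\ref{as-var} hold, then the test
\[
\psi_T=\one\{|Z_t|>\hat\sigma\,b_{T,t}\text{ for some }t_T\leq t\leq T-t_T\}
\]
satisfies $\limsup E\psi_T\leq\alpha$ under $H_0$. Moreover, with $r=w_{t^*}^{-1/2}\Delta/\sigma$ and an absolute constant $C$,
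\[
E\psi_T\geq\pi_{\varphi_T}(t^*,r)-\frac{C}{|r|+(\log(1/\alpha))^{1/2}}-o(1),
\]
uniformly in $\mu$, $\Delta$ and $t_T\leq t^*\leq T-t_T$.
\end{theorem}

The benchmark $\pi_{\varphi_T}$ is the power under normal errors. For a particular non--normal error law, tests that are not based on sample means may do better.

\appendix

\section{Proofs of Main Results}\label{sec-proofs}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Proof of Theorem \ref{th-main}}
If $Q\in\mathcal P_t$, then $E_Qg_t=E_Q\varphi$ by Assumption \ref{as-suff}. This gives the statement on power in (ii). By Markov's inequality,
\[
E_Q(1-\psi)\leq Q\{1-g_t\geq1-\lambda\}\leq\frac{E_Q(1-\varphi)}{1-\lambda}.
\]

Now fix $P\in\mathcal P_0$ and let $\alpha=E_P\varphi$. If $\alpha=0$, then every $g_t$ vanishes almost surely, so we may assume that $\alpha>0$. Let
\[
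M_t=E_P(\varphi\mid Z_t,\ldots,Z_{T-1}),\qquad M=\max_tM_t.
\]
The $M_t$ form a reverse martingale with values in $[0,1]$, so Doob's inequality gives $P\{M>y\}\leq\alpha/y$. Since $M_t$ is a function of $Z_t,\ldots,Z_{T-1}$, Assumption \ref{as-markov} yields
\begin{equation}\label{key}
E_P(M_t\mid Z_1,\ldots,Z_t)=E_P(M_t\mid Z_t)=g_t.
\end{equation}
Let $\tau$ be the first $t$ with $g_t>\lambda$, with $\tau=\infty$ if there is none, and let $p=P\{\tau<\infty\}=E_P\psi$. The event $\{\tau=t\}$ is determined by $Z_1,\ldots,Z_t$. Hence by \eqref{key},
\begin{align*}
\lambda p\leq\sum_tE_P\,g_t\one\{\tau=t\}&=\sum_tE_P\,M_t\one\{\tau=t\}\\
&\leq E_P\,M\one\{\tau<\infty\}\leq\int_0^1\min(p,\alpha/y)\,dy.
\end{align*}
If $p\leq\alpha$ there is nothing to prove. Otherwise the integral equals $\alpha(1+\log(p/\alpha))$, so $x=p/\alpha$ satisfies $\lambda\leq(1+\log x)/x$. The right side is decreasing for $x\geq1$, and therefore $x\leq K(\lambda)$. This proves (i).

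Integrating (i) over $\lambda$ and using Fubini's theorem, we get
\[
E_P\max_tg_t\leq\int_0^1\min(1,K(\lambda)\alpha)\,d\lambda=\alpha+\int_\alpha^1\frac\alpha p\left(1+\log\frac p\alpha\right)dp,
\]
which is the bound in (ii). \qed

\subsection{Proof of Theorems \ref{th-hardy}--\ref{th-series}}
Let $f=\varphi-\bar g$ and $f_t=g_t-\bar g$, and let $\|\cdot\|_2$ be the $L^2$ norm under the null law. Put $R_{st}=e^{-|u_s-u_t|/2}$, where $u_t$ is given by \eqref{cov} in (E) and (G), and $u_t=-\log(T-t)$ in (K). The following maximal correlation bounds are known (see Dembo et al.\ (2001) for the argument in (K)). We include the proofs for completeness.

\begin{lemma}\label{lem-corr}
In each setting, $|E_0f_sf_t|\leq R_{st}\|f_s\|_2\|f_t\|_2$.
\end{lemma}

\begin{proof}
Let $s<t$. In (G), $Z_s$ and $Z_t$ are standard normal vectors with cross--covariance $R_{st}I$. Conditional expectation multiplies a Hermite polynomial of total degree $k$ by $R_{st}^k$, and $f_s$ has no component of degree zero.

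In (K), $f_s$ is a centered symmetric function of $n=T-s$ independent variables, and $f_t$ depends on $m=T-t$ of them. In the Hoeffding decomposition of $f_s$, all terms of order $k\geq1$ have the same variance. Conditioning on $m$ of the variables keeps the fraction $\binom mk/\binom nk\leq m/n=R_{st}^2$ of these terms.

In (E), we may permute the sample uniformly at random and condition on the original values. Then $f_t$ is a centered function of the set $S_t$ of labels in the first $t$ positions, and $S_0\subset S_1\subset\ldots$ is a Markov chain. For a function $h$ on the $t$--element subsets of $\{1,\ldots,T\}$, define $U_th(B)=\sum_{A\subset B,|A|=t}h(A)$ on the $(t+1)$--element subsets. With respect to counting measure,
\[
U_t^*U_t=U_{t-1}U_{t-1}^*+(T-2t)I.
\]
Indeed, the two products have the same off--diagonal entries, and their diagonal entries are $T-t$ and $t$. Both $U_t$ and $U_t^*$ preserve the property of summing to zero. Let $\nu_t$ be their common squared norm on such functions. Then $\nu_0=0$ and $\nu_t\leq\nu_{t-1}+T-2t$, so $\nu_t\leq t(T-t-1)$.

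Since $E(h(S_t)\mid S_{t+1})=U_th(S_{t+1})/(t+1)$, this conditional expectation multiplies the variance of a centered $h$ by at most
\[
\frac{\nu_t}{(t+1)^2}\,\frac{\binom Tt}{\binom T{t+1}}\leq\frac{t(T-t-1)}{(t+1)(T-t)}=R_{t,t+1}^2.
\]
Iterating from $s$ to $t$ gives the conditional version of the lemma. The Cauchy--Schwarz inequality removes the conditioning.
\end{proof}

\begin{lemma}\label{lem-eig}
The largest eigenvalue of the matrix $((\omega_s\omega_t)^{1/2}R_{st})$ is at most $4$.
\end{lemma}

\begin{proof}
In (K) this is the Gram matrix of the linear forms $x\mapsto(T-t)^{-1}\sum_{s>t}x_s$ on $\mathbb R^T$. The claim is then Hardy's inequality, $\sum_m(m^{-1}\sum_{i\leq m}x_i)^2\leq4\sum_ix_i^2$.

In (E) and (G) it is the Gram matrix of the forms $x\mapsto w_ty_t$, where $y_t=\sum_{s\leq t}(x_s-\bar x)$. It suffices to prove that
\begin{equation}\label{bridge}
\sum_{t=1}^{T-1}w_t^2y_t^2\leq4\sum_{t=1}^T(y_t-y_{t-1})^2\qquad\text{if }y_0=y_T=0.
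\end{equation}
Let $p(x)=(x(T-x))^{1/2}$. The function $-p''=T^2/(4p^3)$ is convex on $(0,T)$, so by Jensen's inequality
\[
2p(t)-p(t-1)-p(t+1)=-\int_{-1}^1(1-|x|)p''(t+x)\,dx\geq-p''(t)=\frac14w_t^2p(t).
\]
With the convention that $y_t^2/p(t)=0$ for $t=0$ and $t=T$, we have
\[
(y_t-y_{t-1})^2\geq(p(t)-p(t-1))\left(\frac{y_t^2}{p(t)}-\frac{y_{t-1}^2}{p(t-1)}\right).
\]
This is an equality for $t=1$ and $t=T$, and otherwise the difference of the two sides is a square. Summation by parts gives \eqref{bridge}.
\end{proof}

\noindent{\it Proof of Theorem \ref{th-hardy}.}
Let $V=\sum\omega_t\|f_t\|_2^2$. Since $f_t=E_0(f\mid Z_t)$, Lemmas \ref{lem-corr} and \ref{lem-eig} give
\[
V=E_0\Big(f\sum_t\omega_tf_t\Big)\leq\|f\|_2\Big(\sum_{s,t}\omega_s\omega_tR_{st}\|f_s\|_2\|f_t\|_2\Big)^{1/2}\leq2\|f\|_2V^{1/2}.
\]
Hence $V\leq4\|f\|_2^2$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{th-spend}.}
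Let $\eta=(1-\alpha)\eps$ and $\psi_t=(g_t-\alpha-\eta)_+/(1-\alpha-\eta)$. Then $g_t\leq\alpha+\eps+(1-\alpha)\psi_t$, which gives the bound on the power. Using $\bar g\leq\alpha$ and $(x-\eta)_+\leq x^2/(4\eta)$, we get
\[
\psi_t\leq\frac{f_t^2}{4(1-\alpha)^2\eps(1-\eps)}\leq\frac{f_t^2}{(1-\alpha)\eps}.
\]
Also, $\|f\|_2^2\leq E_0\bar g(1-\bar g)\leq\alpha(1-\alpha)$. Thus \eqref{spend} follows from Theorem \ref{th-hardy}. \qed

\medskip
\noindent{\it Proof of Theorem \ref{th-series}.}
(i) The test $\psi_{T-m}$ of Theorem \ref{th-spend} uses only the last $m$ observations, and it has power at least $\beta$ on $\mathcal A_m$. So its size is at least $a_m(\beta)$, and \eqref{spend} applies.

(ii) Let $U$ be uniform on $[0,1)$ and $n_k=\lfloor(1+\eps)^{k+U}\rfloor$, $k\geq0$. For every $m\geq1$ there is a $k$ with $m\leq n_k<(1+\eps)m$. The expected number of $k$ with $n_k=n$ is $\log(1+1/n)/\log(1+\eps)\leq2/(\eps n)$. We can therefore fix $U$ so that $\sum_{k:\,n_k<T}a_{n_k}(\beta)<\eps\alpha$.

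For $n_k<T$, choose a test $\chi_k$ based on the last $n_k$ observations, with power at least $\beta$ on $\mathcal A_{n_k}$, so that the sizes sum to at most $\eps\alpha$. With $\alpha'=(1-\eps)\alpha$, the test $\alpha'+(1-\alpha')\max_k\chi_k$ has level $\alpha$. Under the stated alternative, some $n_k$ lies between $m$ and $T-t^*$. Then $\chi_k$ uses only post--change observations, whose law is in $\mathcal A_{n_k}$. The power is thus at least $\alpha'+(1-\alpha')\beta\geq\alpha+(1-\alpha)\beta-\eps$. \qed

\subsection{Proof of Theorems \ref{th-cusum}--\ref{th-dep}}
In the next three lemmas the errors are independent and standard normal, and $u_t$ is as in \eqref{cov}. Under $H_0$, the sequence $Z_t$ has the same law as $e^{-u_t/2}W(e^{u_t})$, where $W$ is a Wiener process. By the reflection principle, for all $u\in\mathbb R$ and $h,x>0$,
\begin{equation}\label{reflect}
P_0\Big\{\max_{t:\,|u_t-u|\leq h}|Z_t|>x\Big\}\leq4\bPhi(xe^{-h}).
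\end{equation}

\begin{lemma}\label{lem-power}
A weighted CUSUM test $\psi$ with boundary $b_t$ and size $p$ satisfies
\[
\pi_\psi(t,r)\geq p+(1-p)\Phi(|r|-b_t)-3\bPhi(|r|/2).
\]
\end{lemma}

\begin{proof}
By symmetry let $r\geq0$. Put $q(y)=P_0\{\psi=0\mid Z_t=y\}$. The acceptance region is convex and symmetric, and marginals of log--concave functions are log--concave (Pr\'ekopa (1973)). So $q$ is even and log--concave, and hence nonincreasing in $|y|$. It vanishes for $|y|>b_t$.

Since $E_0q(Z_t)=1-p$, we have $q(r/2)(1-2\bPhi(r/2))\leq1-p$, and so $q(r/2)\leq1-p+2\bPhi(r/2)$. By sufficiency, the type II error is
\[
E_0q(Z_t+r)\leq\bPhi(r/2)+q(r/2)\Phi(b_t-r)\leq(1-p)\Phi(b_t-r)+3\bPhi(r/2).\qedhere
\]
\end{proof}

Fix an invariant test $\varphi$ of level $\alpha\leq1/2$. We say that a number $b\geq1$ is \emph{reached at} $t$ if
\begin{equation}\label{reach}
\pi_\varphi(t,r)\geq\alpha+(1-\alpha)\Phi(|r|-b)\qquad\text{for some }r\text{ with }|r|\geq3b/4.
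\end{equation}
The next lemma refines Theorem \ref{th-hardy} by treating each Hermite degree separately.

\begin{lemma}\label{lem-sum}
Let $\mathcal T\subset\{1,\ldots,T-1\}$. For each $t\in\mathcal T$, suppose that $b_t$ is reached at $t$, and that $u_s-u_t\geq d_t>0$ for all $s\in\mathcal T$ with $s>t$. Then
\[
\sum_{t\in\mathcal T}\min(1,d_tb_t^2)\,\bPhi(b_t)\leq C\alpha.
\]
\end{lemma}

\begin{proof}
Let $H_k$ be the orthonormal Hermite polynomials, and $\gamma_{t,k}=E_0\varphi H_k(Z_t)$. We have $E_0H_k(Z_s)H_l(Z_t)=\one\{k=l\}e^{-k|u_s-u_t|/2}$. Let $\varphi_k$ be the projection of $\varphi$ onto the span of the $H_k(Z_t)$, $t\in\mathcal T$. These spans are orthogonal for different $k$.

Fix $k\geq1$ and put $c_t=\min(1,kd_t)$. The points $u_t$, $t\in\mathcal T$, in any interval of length $1/k$ have $\sum c_t\leq2$, since the last point contributes at most one and the others together at most one. Hence
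\[
\max_{s\in\mathcal T}\sum_{t\in\mathcal T}c_te^{-k|u_s-u_t|/2}\leq4\sum_{i=0}^\infty e^{-i/2}<11.
\]
The matrix with these row sums is similar to the Gram matrix of the variables $c_t^{1/2}H_k(Z_t)$, whose eigenvalues are therefore less than $11$. Thus $\sum_tc_t\gamma_{t,k}^2\leq11E_0\varphi_k^2$. Summing over $k$ gives
\begin{equation}\label{chaos}
\sum_{t\in\mathcal T}\sum_{k\geq1}\min(1,kd_t)\gamma_{t,k}^2\leq11E_0\varphi^2\leq11\alpha.
\end{equation}
We have $\min(1,kd)\geq\min(1,db^2)\min(1,k/b^2)$. So by \eqref{chaos} it remains to show that, if $b$ is reached at $t$, then
\begin{equation}\label{local}
\sum_{k\geq1}\min(1,k/b^2)\gamma_{t,k}^2\geq c\,\bPhi(b).
\end{equation}

Replacing $Z_t$ by $-Z_t$ does not change $\gamma_{t,k}^2$, so we may assume that $r>0$ in \eqref{reach}. Let $Y=e^{r(Z_t-b)}$ and $V=\min(Y,1)$. Since $Y$ is proportional to the likelihood ratio, \eqref{reach} says that
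\[
E_0(\varphi-\alpha)Y\geq(1-\alpha)E_0Y\one\{Z_t>b\}.
\]
On the other hand, $Y-V=(Y-1)\one\{Z_t>b\}\geq0$, so that
\[
E_0(\varphi-\alpha)(Y-V)\leq(1-\alpha)E_0(Y-1)\one\{Z_t>b\}.
\]
Let $v_k=E_0VH_k(Z_t)$. Subtracting the last two displays and using $E_0\varphi\leq\alpha$, we obtain
\begin{equation}\label{covar}
\sum_{k\geq1}\gamma_{t,k}v_k=\mbox{cov}(\varphi,V)\geq E_0(\varphi-\alpha)V\geq\bPhi(b)/2.
\end{equation}

Next, $3r/2-b\geq b/8$ and $b\geq1$ imply that
\[
E_0V^2\leq E_0V^{3/2}\leq\bPhi(b)+\Phi'(b)\int_0^\infty e^{-(3r/2-b)y}\,dy\leq C\bPhi(b).
\]
The hypercontractive inequality of Nelson (1973) states that $\sum_k2^{-k}v_k^2\leq(E_0|V|^{3/2})^{4/3}$. Splitting the sum at $k=b^2/10$, we get
\[
\sum_{k\geq1}\max(1,b^2/k)v_k^2\leq Cb^2\,2^{b^2/10}\,\bPhi(b)^{4/3}+10E_0V^2\leq C\bPhi(b),
\]
because $\bPhi(b)^{1/3}\leq e^{-b^2/6}$ and $(\log2)/10<1/6$. Together with \eqref{covar} and the Cauchy--Schwarz inequality, this proves \eqref{local}.
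\end{proof}

\begin{lemma}\label{lem-bound}
There is a boundary $b_t^*$ whose weighted CUSUM test has size at most $\alpha$, such that
\begin{equation}\label{envelope}
\pi_\varphi(t,r)\leq\alpha+(1-\alpha)\Phi(|r|-b_t^*)+C/|r|\qquad\text{for all }t\text{ and }r\neq0.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_t$ be the smallest element of the grid $\{\sqrt n:n=1,2,\ldots\}$ that is reached at $t$, with $b_t=\infty$ if there is none. Put $b_t^*=(b_t^2+L)^{1/2}$, where $L>2e^2$ is an absolute constant to be chosen.

We bound the size by a covering argument of Vitali type. Go through the $t$ with $b_t<\infty$ in order of increasing $b_t$, and keep $t$ unless $|u_t-u_s|\leq b_s^{-2}$ for some $s$ already kept. Let $\mathcal T$ be the set of points kept. Any two of them satisfy $|u_s-u_t|>\max(b_s^{-2},b_t^{-2})$. Lemma \ref{lem-sum} with $d_t=b_t^{-2}$ gives $\sum_{s\in\mathcal T}\bPhi(b_s)\leq C\alpha$.

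For each $t$ with $b_t<\infty$ there is an $s\in\mathcal T$ with $b_s\leq b_t$ and $|u_t-u_s|\leq b_s^{-2}$. For $b\geq1$ we have $(b^2+L)e^{-2/b^2}\geq b^2+L'$, where $L'=Le^{-2}-2$. Since $e^{x^2/2}\bPhi(x)$ is decreasing, \eqref{reflect} shows that the size is at most
\[
4\sum_{s\in\mathcal T}\bPhi\big((b_s^2+L')^{1/2}\big)\leq4e^{-L'/2}\sum_{s\in\mathcal T}\bPhi(b_s)\leq Ce^{-L'/2}\alpha.
\]
We fix $L$ so that this is at most $\alpha$.

In proving \eqref{envelope} we may assume that $|r|\geq1$. If $b_t=1$, then $\Phi(|r|-b_t^*)\geq1-C/|r|$, and \eqref{envelope} holds. Otherwise, let $b$ be the largest grid point with $b<b_t$ and $b\leq4|r|/3$. It is not reached at $t$, so
\[
\pi_\varphi(t,r)<\alpha+(1-\alpha)\Phi(|r|-b).
\]
It remains to show that $\Phi(|r|-b)-\Phi(|r|-b_t^*)\leq C/|r|$. By the maximality of $b$, either $b^2+1>(4r/3)^2$ or $b^2+1=b_t^2$. In the first case, $\Phi(|r|-b)\leq\Phi(1-|r|/3)\leq C/|r|$. In the second case $(b_t^*)^2=b^2+L+1$. Then $b_t^*-b\leq(L+1)/|r|$ if $b\geq|r|/2$, while for $b<|r|/2$ we have
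\[
\bPhi(|r|-b_t^*)\leq\bPhi\big(|r|/2-(L+1)^{1/2}\big)\leq C/|r|.\qedhere
\]
\end{proof}

\noindent{\it Proof of Theorem \ref{th-cusum}.}
Take the boundary of Lemma \ref{lem-bound}, and lower its value at $t=1$ until the size equals $\alpha$. This is possible by continuity. By Lemma \ref{lem-power} and \eqref{envelope}, the resulting test satisfies $\pi_\varphi-\pi_\psi\leq C/|r|$. The Neyman--Pearson lemma gives $\pi_\varphi(t,r)\leq\Phi(|r|-z_\alpha)$. Treating $|r|\geq z_\alpha/2$ and $|r|<z_\alpha/2$ separately, we find that
\begin{equation}\label{minb}
\min\{C/|r|,\ \Phi(|r|-z_\alpha)\}\leq\frac{C}{1+|r|+z_\alpha}.
\end{equation}
Since $(\log(1/\alpha))^{1/2}\leq C(1+z_\alpha)$, this proves \eqref{loss}. \qed

\medskip
\noindent{\it Proof of Theorem \ref{th-kolm}.}
Clearly (ii) implies (i).

Assume (i). Replace the test by its conditional expectation given the residuals, computed with $\mu=\Delta=0$. The new test is invariant and has level $\alpha$. Since $\bar X_T$ is independent of the residuals, its power at $(t^*,r)$ is that of the original test when $\mu$ is chosen to make $E\bar X_T=0$. Now $\beta=\alpha+(1-\alpha)\Phi(z)$. So there is an $m_1$, not depending on $T$, such that $b(m)$ is reached at $m$ for $m_1\leq m\leq T/2$. Since $u_{m+1}-u_m\geq1/(2m)$, Lemma \ref{lem-sum} gives, on letting $T\to\infty$,
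\[
\sum_{m\geq m_1}\min\left(1,\frac{b^2(m)}{2m}\right)\bPhi(b(m))\leq C\alpha.
\]
For $b\geq1$ we have $b^2\bPhi(b)\geq cbe^{-b^2/2}$. Hence the terms of the series in (iii) with $b^2(m)\leq2m$ have a finite sum. The remaining terms are at most $Ce^{-m/2}$, and (iii) follows.

Assume (iii), and let $\tilde b(m)=b(m)-1/b(m)$. This sequence is nondecreasing and eventually positive, and it also satisfies (iii). We use the convergence half of the Kolmogorov--Erd\H{o}s test (see R\'ev\'esz (2005)): if $h$ is positive and nondecreasing, and $\int^\infty y^{-1}h(y)e^{-h^2(y)/2}dy<\infty$, then almost surely $|W(y)|\leq y^{1/2}h(y)$ for all large $y$. We apply it to $h(y)=\tilde b(\lceil y/2\rceil)$.

Under $H_0$, the variables $Z_t$, $t\leq T/2$, are jointly distributed as $y_t^{-1/2}W(y_t)$, where $y_t=Tt/(T-t)\in[t,2t]$. Since $h(y_t)\leq\tilde b(t)$, the probability that $|Z_t|>\tilde b(t)$ for some $m_0\leq t\leq T/2$ is at most $\alpha/2$ for all $T$, if $m_0$ is large. The other half of the sample is symmetric.

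Take the boundary $\tilde b(\min(t,T-t))$ where $\min(t,T-t)\geq m_0$, and $\infty$ elsewhere, and lower it at $t=1$ until the size is $\alpha$. By Lemma \ref{lem-power}, the power for $m\geq m_0$ and $|r|\geq b(m)+z$ is at least
\[
\alpha+(1-\alpha)\Phi\left(z+\frac1{b(m)}\right)-3\bPhi\left(\frac{b(m)+z}2\right).
\]
The last term is $o(1/b(m))$, so this exceeds $\beta$ if $m_0$ is large enough. This proves (ii). \qed

\medskip
\noindent{\it Proof of Theorem \ref{th-dep}.}
Throughout, $t$ is restricted to $t_T\leq t\leq T-t_T$. For a boundary $b$ on this range, let $p(b)$ be the size of its test under independent standard normal errors. Put
\[
c_T=2(\log\log T)^{1/2},\qquad\delta=\frac1{\log t_T}+(\log\log T)^{-1/4},\qquad N=\lceil\delta^{-1/2}\rceil.
\]

We first construct a boundary whose size is stable under a shift by $2\delta$. Let $b^*$ be given by Lemma \ref{lem-bound} for $\varphi_T$, and let $b^{(i)}=\min(b^*,c_T)+2i\delta$. Since $|u_t|\leq\log T$, \eqref{reflect} with $h=c_T^{-2}$ shows that the constant boundary $c_T$ has size tending to zero. Hence $p(b^{(i)})\leq\alpha+o(1)$ for all $i\geq0$. There is an $i<N$ with $p(b^{(i)})-p(b^{(i+1)})\leq1/N$. If $p(b^{(i)})<\alpha$, lower $b^{(i)}$ at $t_0=\lfloor T/2\rfloor$ until its size is $\alpha$; otherwise leave it unchanged. Call the result $b'$.

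If $b'$ is crossed and $b'+2\delta$ is not, then either $b^{(i)}$ is crossed and $b^{(i+1)}$ is not, or $|Z_{t_0}|$ lies in a fixed interval of length $2\delta$. Therefore
\begin{equation}\label{stable}
p(b')\leq\alpha+o(1),\qquad p(b'+2\delta)\geq\alpha-o(1),\qquad b'\leq\min(b^*,c_T)+o(1).
\end{equation}
We take $b_{T,t}=b_t'+\delta$.

Now consider the actual errors. Let $G_t$ be the statistic \eqref{zdef} computed from the variables $(\Delta/\sigma)\one\{s>t^*\}+\xi_s$. Since $w_t^{-1}\leq\min(t,T-t)$, Assumption \ref{as-appr} gives
\[
\max_t|Z_t/\sigma-G_t|=O_P(t_T^{\kappa-1/2})=o_P(\delta),
\]
and the left side does not depend on $\mu$, $\Delta$ or $t^*$. We also have $b_{T,t}\leq c_T+o(1)$ and $c_T/\log\log T=o(\delta)$.

By Assumption \ref{as-var}, the following statements hold outside events whose probabilities tend to zero, uniformly over the alternatives. Under $H_0$, rejection implies that $|G_t|>b_t'$ for some $t$. Under the alternative, acceptance implies that $|G_t|\leq b_t'+2\delta$ for all $t$. The first statement and \eqref{stable} give the bound on the size. The second, with \eqref{stable} and Lemma \ref{lem-power}, gives
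\[
E\psi_T\geq\alpha+(1-\alpha)\Phi(|r|-b^*_{t^*})-3\bPhi(|r|/2)-o(1),
\]
uniformly. The bound on the power now follows from \eqref{envelope} and \eqref{minb}, as in the proof of Theorem \ref{th-cusum}. \qed

\end{document}
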